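\documentclass[draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{deft}{Definition}
\newtheorem{example}{Example}
\newtheorem*{Rem}{Remark}
\allowdisplaybreaks[4]

\begin{document}
\title{Optimal Coprime Moduli for the Robust Chinese Remainder Theorem: Any Number of Moduli and Globally Optimal Layered Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study moduli selection for the Robust Chinese Remainder Theorem (RCRT) with moduli $m_i=m\Gamma_i$ ($1\le i\le L$), where the integers $\Gamma_i$ are pairwise coprime. The goal is the largest error bound $m/4$ under a modulus bound and a dynamic-range requirement. Yan, Gan, Liu and Hu solved this problem for $L\le4$. We give an exact algorithm for every $L$. It needs $2^{O(L\log L)}$ arithmetic operations in the worst case. It needs only $O(L^4)$ outside a set of inputs whose natural density is smaller than any fixed power of $1/L$ for large $L$. For $L=5,6$ we give closed-form optima for all inputs. We also solve the two-moduli problem with exactly $K$ robust layers, which the same authors left open for $K\ge3$. The global optimum is the best of fewer than $4K$ explicit pairs, and at least $\lfloor K/4\rfloor$ remainder chains are needed. For every $K\ge3$ there are inputs at which the optimum strictly improves on the earlier Fibonacci-like design.
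\end{abstract}

\section{Introduction}
The Chinese Remainder Theorem (CRT) recovers a number from its residues, but a small error in one residue can cause a large error in the result. The Robust CRT (RCRT) of Wang and Xia~\cite{WX} removes this weakness by giving the moduli a common factor $m$. Errors smaller than $m/4$ can then be tolerated in all residues at once. This is useful in phase unwrapping, range estimation and multi-channel modulo sampling.

Much of the later work takes the moduli as given and describes the trade-off between range and robustness~\cite{XXH,XHYX,GX}. Yan, Gan, Liu and Hu~\cite{Yan} asked how the moduli should be chosen when their size is limited and a certain range is required. They found optimal pairwise coprime designs for $L=2,3,4$ moduli, proposed a heuristic for $L=5,6$, and described the problem for general $L$ as computationally intractable. For two moduli with $K$ robust layers, they gave a Fibonacci-like design, proved it globally optimal for $K\le2$, and left the case $K\ge3$ open.

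This paper keeps the constraints and objectives of~\cite{Yan} and removes the restrictions on $L$ and $K$. The contributions are as follows.
\begin{itemize}
\item \textbf{Exact Design for Any Number of Moduli:} We give a deterministic algorithm that always returns optimal pairwise coprime moduli (Theorem~\ref{thm:any}). Its worst-case cost is $2^{O(L\log L)}$ operations. For each fixed $A\ge1$, its cost is $O_A(L^4)$ outside a set of inputs of density $O_A(L^{-A})$. Density here refers to the nominal modulus size $b$ in~\eqref{eq:b}. The main step is to show that two exchange rules almost always break the problem into small pieces that are nearly trees.
\item \textbf{Closed Forms for Five and Six Moduli:} Two short tables give the optimum for $L=5,6$ and all inputs (Theorem~\ref{thm:56}).
\item \textbf{Globally Optimal Layered Design:} For two moduli and every $K\ge1$, fewer than $4K$ explicit candidates contain the optimum, and the linear order in $K$ is necessary (Theorem~\ref{thm:layer}). At suitable inputs the error bound exceeds that of~\cite{Yan} for every $K\ge3$, by more than $9\%$ when $K$ is large.
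\end{itemize}

Section~\ref{sec:review} recalls earlier results. Section~\ref{sec:flat} treats $L$ moduli, Section~\ref{sec:layer} treats layered pairs, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\textbf{Notations:} The letters $p,q$ denote primes, and $\pi(y)$ counts the primes up to $y$. The Fibonacci numbers are $F_0=0$, $F_1=1$, $F_2=1,\dots$. We write $f\gg g$ for $g=O(f)$. Subscripts on $O(\cdot)$ list the parameters on which the constant may depend. The modulus bound is $m_{\max}$, the required range is $N_{\rm th}$, and $\rho=N_{\rm th}/m_{\max}>1$.

\section{Literature Review}\label{sec:review}
A real number $x\ge0$ is observed through $\tilde r_i=(x\bmod m_i)+e_i$. Reconstruction is \emph{robust} if all folding integers $\lfloor x/m_i\rfloor$ are recovered correctly.

\subsection{Single-Layer and Layered RCRT}
\begin{proposition}[\cite{WX}]\label{prop:wx}
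Let $m_i=m\Gamma_i$ with $m>0$ and pairwise coprime $\Gamma_i$. Every $x\in[0,m\prod_i\Gamma_i)$ can be reconstructed robustly if $|e_i|<m/4$ for all $i$.
\end{proposition}

For coprime $\Gamma_1<\Gamma_2$, the Euclidean algorithm produces the remainders
\begin{equation}\label{eq:chain}
\sigma_{-1}=\Gamma_2,\qquad \sigma_0=\Gamma_1,\qquad \sigma_j=\sigma_{j-2}\bmod\sigma_{j-1}.
\end{equation}
If $\sigma_{K+1}=1$, the pair has $K$ \emph{robust layers} and \emph{remainder chain} $(\sigma_1,\dots,\sigma_{K+1})$. Xiao, Xia and Huo~\cite{XXH} showed that errors below $m\sigma_j/4$ are tolerated on a range that grows with $j$ and equals $[0,m\Gamma_1\Gamma_2)$ for $j=K+1$. Exact trade-offs for more moduli are given in~\cite{XHYX} and, for unequal error bounds, in~\cite{GX}.

\subsection{Moduli Selection}
The closest work is~\cite{Yan}, whose two optimization problems are restated below. Akhlaq \emph{et al.}~\cite{Akh} select wavelengths by a search under a least-squares criterion.

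For residue number systems, Bajard \emph{et al.}~\cite{Baj1,Baj2} extract large pairwise coprime sets from given sets of integers, and prove maximality in several cases. Gorodecky~\cite{Gor} uses a greedy procedure with substitutions. In number theory, pairwise coprime subsets of an interval were studied by Erd\H{o}s and Selfridge~\cite{ES}. Zhang and Li~\cite{ZL} estimate their largest size for a typical interval. The RCRT problem differs from these in that the number of moduli is prescribed and their product must be optimized exactly.

\section{Moduli Selection for Any Number of Moduli}\label{sec:flat}
By Proposition~\ref{prop:wx}, we should maximize $m$ subject to $m\Gamma_L\le m_{\max}$ and $m\prod_i\Gamma_i\ge N_{\rm th}$. Taking $m=m_{\max}/\Gamma_L$ gives the problem of~\cite{Yan}:
\begin{equation}\label{eq:P}
\min\ \Gamma_L\quad\text{subject to}\quad 2\le\Gamma_1<\dots<\Gamma_L,\quad \gcd(\Gamma_i,\Gamma_j)=1\ (i\ne j),\quad \prod_{i=1}^{L-1}\Gamma_i\ge\rho .
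\end{equation}
We denote the minimum by $\Gamma_L^\star$ and put
\begin{equation}\label{eq:b}
k=L-1,\qquad b=\lceil\rho^{1/k}\rceil\ge2 .
\end{equation}

Relative to an integer $n$, the \emph{offset} of $\Gamma\le n$ is $n-\Gamma$. A \emph{pattern} is a vector $\mathbf h=(h_1,\dots,h_k)$ of increasing positive integers. It is \emph{valid at $n$} if $n,n-h_1,\dots,n-h_k$ are pairwise coprime and at least $2$. Its \emph{product} is $\Pi_n(\mathbf h)=\prod_i(n-h_i)$. Thus $\Gamma_L^\star$ is the least $n$ at which some valid pattern has product at least $\rho$.

\subsection{Reduction to a Finite Table}
Bounds of the following kind go back to~\cite{ES}. We include a proof of the weak form that we need.

\begin{lemma}[Coprime Integers in an Interval]\label{lem:H}
There is an integer $H=O(L^4)$ such that any $H$ consecutive positive integers include $L$ pairwise coprime ones.
\end{lemma}
\begin{IEEEproof}
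Let $z$ be a large integer and $H=z^3$. By the lower bound of the linear sieve~\cite[Ch.~8]{HR}, any $H$ consecutive integers include $v\gg H/\log z$ with no prime factor $p\le z$. Join two of these if they share a prime factor. The number of edges is
\[
e\le\sum_{z<p<H}\binom{\lceil H/p\rceil}{2}\le\sum_{p>z}\frac{H^2}{p^2}\le\frac{H^2}{z}.
\]
By Tur\'an's theorem there is an independent set of size at least $v^2/(v+2e)\gg z/\log^2z$. This is at least $L$ for some $z=O(L^{4/3})$.
\end{IEEEproof}

\begin{proposition}[Localization and Periodicity]\label{prop:loc}
Let $L\ge2$ and $\rho>1$.
\begin{enumerate}
\item[(i)] We have $b<\Gamma_L^\star<b+H$. A feasible tuple with $\Gamma_L\le n$ has all its offsets below $k(n-b+1)$.
\item[(ii)] Let $\mathbf h(n)$ have the largest product among the patterns valid at $n$ with $h_k<kH$, if there is one. Then $\Gamma_L^\star$ is the least $n$ with $\Pi_n(\mathbf h(n))\ge\rho$. For $n\ge(kH+1)^L$, the existence and value of $\mathbf h(n)$ depend only on $n$ modulo $\prod_{p<kH}p$.
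\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Feasibility forces $\Gamma_k\ge b$. Any $L$ pairwise coprime integers in $[b,b+H)$ are feasible. The arithmetic--geometric mean inequality gives $b-1<\rho^{1/k}\le n-\frac1k\sum_{i\le k}(n-\Gamma_i)$, which bounds the offsets.

(ii) The first claim follows from (i). A common prime factor of two moduli divides the difference of their offsets, so validity is periodic for $n>kH$. For distinct patterns, $\Pi_n(\mathbf h)-\Pi_n(\mathbf h')$ is a nonzero integer polynomial in $n$ with coefficients at most $(kH+1)^k$ in absolute value. By Cauchy's bound it has constant sign for $n\ge(kH+1)^L$.
\end{IEEEproof}

Hence a finite table of the kind given in~\cite{Yan} exists for every $L$. Searching all patterns takes exponential time, however, and we show next that this is rarely necessary.

\subsection{An Exact Algorithm That Is Almost Always Fast}
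Let $V(n)$ be the largest value of $\Gamma_1\cdots\Gamma_k$ over pairwise coprime $2\le\Gamma_1<\dots<\Gamma_L\le n$, with $V(n)=0$ if there is no such tuple. Then $V$ is nondecreasing and $\Gamma_L^\star=\min\{n:V(n)\ge\rho\}$. Put
\[
D=\lceil2L\ln L\rceil,\qquad Q=\prod_{p\le D}p .
\]
For $n>D$ and $0\le h<D$, let $S(h)$ be the set of primes $p\le D$ that divide $n-h$. Two distinct offsets in $[0,D)$ give coprime moduli exactly when their sets $S$ are disjoint.

\begin{deft}[Reduced Graph]
An integer $n>D$ is \emph{regular} if $S(h)=\emptyset$ for at least $L$ offsets $h\in[0,D)$. For $p\le D$, let $\eta_p$ be the least $h\in[0,D)$ with $S(h)=\{p\}$, and let $\eta_p=\infty$ if there is none. An offset $h\in[0,D)$ \emph{survives} if
\begin{enumerate}
\item[(a)] $h\le\eta_p$ for all $p\in S(h)$, and
\item[(b)] $\eta_p<L/2$ for at most one $p\in S(h)$.
\end{enumerate}
The \emph{reduced graph} $G_n$ is the bipartite graph that joins each surviving offset $h$ to the primes in $S(h)$.
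\end{deft}

These notions depend only on $n\bmod Q$. Rule (a) is a weighted counterpart of the filtering in~\cite{Baj1,Baj2}, which favors integers with a single relevant prime factor. Rule (b) uses the fact that the number of moduli is fixed.

\begin{lemma}[Exchange Rules]\label{lem:exch}
If $n$ is regular, then $V(n)$ is attained by a tuple whose offsets all survive.
\end{lemma}
\begin{IEEEproof}
Among the tuples attaining $V(n)$, take one whose offset set $\mathcal O$ has the least sum. Its value is $\prod_{h\in\mathcal O}(n-h)/(n-\min\mathcal O)$. Replacing offsets by smaller ones cannot decrease this value. Hence no such replacement preserves coprimality.

If $j>0$ offsets of $\mathcal O$ were at least $D$, we could replace all of them by $j$ unused offsets with empty $S$. So $\mathcal O\subset[0,D)$. If $h\in\mathcal O$, $p\in S(h)$ and $\eta_p<h$, we could replace $h$ by $\eta_p$. So (a) holds.

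Suppose that $h\in\mathcal O$ has distinct $p,q\in S(h)$ with $\eta_p,\eta_q<L/2$, and let $g=\max\mathcal O$. By (a), $h<\eta_p$ and $h<\eta_q$. Also $\eta_p+\eta_q\le L-1\le g$, so $h\ne g$. Replace $h,g$ by $\eta_p,\eta_q$. Coprimality is preserved. Since $n-\min\mathcal O\ge n-h$, the value is multiplied by at least
\[
\frac{(n-\eta_p)(n-\eta_q)}{n(n-g)}>\frac{n-\eta_p-\eta_q}{n-g}\ge1 .
\]
This contradicts maximality, so (b) holds.
\end{IEEEproof}

\begin{lemma}[Structure of the Reduced Graph]\label{lem:struct}
Fix $A\ge1$ and put $f=\lceil2A+2\rceil$. Fix $\varepsilon>0$, sufficiently small in terms of $A$, and put $M=\lceil D^\varepsilon\rceil$. For all but a fraction $O_{A,\varepsilon}(D^{-A})$ of the classes $n\bmod Q$, the following holds for $n>D$. The integer $n$ is regular, and every component of $G_n$ has at most $2M^3$ vertices and becomes a forest when at most $f$ primes are deleted.
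\end{lemma}

In the next theorem, an \emph{operation} is an addition, multiplication, division with remainder, gcd or comparison of integers with $O(\log\rho+L\log L)$ bits.

\begin{theorem}[Optimal Moduli Selection for Any $L$]\label{thm:any}
There is a deterministic algorithm that, given $L\ge2$, $\lceil\rho\rceil$ and $b$, returns an optimal solution of~\eqref{eq:P} and has the following properties.
\begin{enumerate}
\item[(i)] \textbf{All inputs:} It uses at most $2^{O(L\log L)}$ operations.
\item[(ii)] \textbf{Almost all inputs:} For every $A\ge1$ there is a constant $C_A$ such that, for every $L$, it uses at most $C_AL^4$ operations whenever $b\ge D$ and $b$ lies outside a set of at most $C_AL^{-A}Q$ residue classes modulo $Q$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:struct} and Theorem~\ref{thm:any} are proved in Appendix~A.

\begin{Rem}
The exceptional classes affect only the running time, never the optimality of the output. Their proportion is measured over a full period $Q$. Part (ii) therefore makes no claim about the proportion among $b$ much smaller than $Q$.
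\end{Rem}

\subsection{Closed Forms for $L=5$ and $L=6$}
\begin{theorem}[Optimal Moduli Selection for $L=5,6$]\label{thm:56}
Let $L\in\{5,6\}$ and $\rho>1$. Let $n$ be the least integer above $b$ to which a row of Table~\ref{tab:56} applies with a pattern $\mathbf h$ satisfying $n-h_k\ge2$ and $\Pi_n(\mathbf h)\ge\rho$. Then
\[
(\Gamma_1,\dots,\Gamma_L)=(n-h_k,\dots,n-h_1,n)
\]
is optimal for~\eqref{eq:P}. Moreover, $n\le b+9$ for $L=5$ and $n\le b+13$ for $L=6$.
\end{theorem}

The proof is in Appendix~B.

\begin{table}[t]
\caption{Patterns for $L=5$ (rows A) and $L=6$ (rows B). An integer $n$ that matches no row is skipped.}
\label{tab:56}\centering
\begin{tabular}{@{}lcll@{}}
\toprule
Row & $n\bmod6$ & Further conditions & Pattern $\mathbf h$\\
\midrule
A1&1&none&$(2,3,4,6)$\\
A2&5&$5\nmid n-1$&$(1,2,4,6)$\\
A3&5&$5\mid n-1$&$(2,3,4,6)$\\
A4&3&$7\nmid n-1$&$(1,2,4,8)$\\
A5&3&$7\mid n-1$,\ \ $5\nmid n$&$(1,2,4,10)$\\
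A6&3&$7\mid n-1$,\ \ $5\mid n$&$(2,4,7,8)$\\
A7&2&$5\nmid n$,\ \ $7\nmid n$&$(1,3,5,7)$\\
A8&2&$5\nmid n$,\ \ $7\mid n$&$(1,3,5,9)$\\
A9&4&$5\nmid n$&$(1,3,5,9)$\\
\midrule
B1&1&$5\nmid n-3$&$(2,3,4,6,8)$\\
B2&1&$5\mid n-3$&$(2,4,5,6,8)$\\
B3&5&$5\nmid n(n-1)$&$(1,2,4,6,10)$\\
B4&5&$5\mid n$,\ \ $11\nmid n-1$&$(1,2,4,6,12)$\\
B5&5&$5\mid n$,\ \ $11\mid n-1$&$(2,3,4,6,12)$\\
B6&5&$5\mid n-1$,\ \ $7\nmid n-3$&$(2,3,4,6,10)$\\
B7&5&$5\mid n-1$,\ \ $7\mid n-3$&$(2,3,4,6,12)$\\
B8&3&$5\nmid n$,\ \ $7\nmid n-1$&$(1,2,4,8,10)$\\
B9&3&$5\nmid n$,\ \ $7\mid n-1$&$(2,4,5,8,10)$\\
B10&3&$5\mid n$,\ \ $7\nmid n(n-1)$,\ \ $13\nmid n-1$&$(1,2,4,8,14)$\\
B11&2&$5\nmid n$,\ \ $7\nmid n$&$(1,3,5,7,9)$\\
B12&4&$5\nmid n(n-1)$,\ \ $11\nmid n$&$(1,3,5,9,11)$\\
B13&4&not B12,\ \ $5\nmid n$,\ \ $7\nmid n-1$,\ \ $n\ne16$&$(1,3,5,9,15)$\\
B14&4&$n=16$&$(3,5,7,9,11)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
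Let $\rho=10^6$. For $L=5$ we have $b=32$. At $n=33,34,35$, rows A4, A9 and A2 give the products $719200$, $741675$ and $1008678$. Hence $(29,31,33,34,35)$ is optimal. For $L=6$ we have $b=16$, and the first success is row B3 at $n=23$, which gives $(13,17,19,21,22,23)$. With prime $\Gamma_i$ only, one needs $\Gamma_5=43$ and $\Gamma_6=29$. The optimal error bounds are larger by about $23\%$ and $26\%$.
\end{example}

\section{Globally Optimal Two-Moduli Design for Layered RCRT}\label{sec:layer}
For $K\ge1$ and $\rho>1$, the layered problem of~\cite{Yan} is
\begin{equation}\label{eq:PL}
\min\ \Gamma_2\quad\text{subject to}\quad \Gamma_2>\Gamma_1\ge\rho,\quad\gcd(\Gamma_1,\Gamma_2)=1,\quad\sigma_{K+1}=1 .
\end{equation}
As before, $m=m_{\max}/\Gamma_2$. We put $\nu=K+2$.

\subsection{Basics of Remainder Chains}
\begin{deft}[Chain of a Vector]
For $\mathbf c\in\mathbb Z_{\ge0}^K$, define $s_j=s_j(\mathbf c)$ by
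\[
s_{K+2}=s_{K+1}=1,\qquad s_j=(1+c_j)s_{j+1}+s_{j+2}\quad(1\le j\le K).
\]
We write $|\mathbf c|=\sum_ic_i$ and denote the unit vectors by $\mathbf u_1,\dots,\mathbf u_K$.
\end{deft}

The vectors $(s_1,\dots,s_{K+1})$ are exactly the remainder chains with $K$ layers. Indeed, $1+c_j$ is the quotient $\lfloor\sigma_j/\sigma_{j+1}\rfloor$ for $j<K$, and $\sigma_K=2+c_K$. The Fibonacci-like chain with seed $d$ in~\cite{Yan} corresponds to $\mathbf c=(d-1)\mathbf u_K$.

The $s_j$ are continuants, and the next lemma consists of standard identities for continuants and Fibonacci numbers (cf.~\cite[Secs.~6.6--6.7]{GKP}). Put $t_a=F_{a-1}/F_a$. Then $t_1=0$, $t_2=1$, and $\frac12\le t_a\le\frac23$ for $a\ge3$.

\begin{lemma}[Properties of Chains]\label{lem:fib}
The following hold.
\begin{enumerate}
\item[(i)] For $1\le j\le K+2$, we have $s_j=F_{\nu+1-j}+\sum_{i=j}^Kc_iF_{i+1-j}\,s_{i+1}$.
\item[(ii)] For $a,a'\ge1$, we have $F_aF_{a'}\ge F_{a+a'}/3$. For $a,a'\ge2$, we also have $F_aF_{a'}\le F_{a+a'}/2$.
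\item[(iii)] We have $s_1\ge(1+|\mathbf c|/3)F_\nu$ and $s_2\ge F_{\nu-1}$.
\item[(iv)] Let $1\le a,j\le N/2$ with $j$ odd. Then $F_aF_{N-a}\ge F_jF_{N-j}$ if and only if $a$ is odd and $a\le j$. Equality holds only for $a=j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Both sides equal $1$ at $j=K+1$ and $j=K+2$, and both satisfy $x_j-x_{j+1}-x_{j+2}=c_js_{j+1}$ for $j\le K$.

(ii) The addition formula gives $F_{a+a'}=F_aF_{a'}(1+t_a+t_{a'})$.

(iii) By (i), $s_{i+1}\ge F_{\nu-i}$. Hence $s_1\ge F_\nu+\sum_ic_iF_iF_{\nu-i}$, and (ii) applies.

(iv) Binet's formula gives $5F_aF_{N-a}=\Lambda_N-(-1)^a\Lambda_{N-2a}$, where $\Lambda_r$ is the $r$th Lucas number. It remains to note that $0<\Lambda_r<\Lambda_{r+2}$ for $r\ge0$.
\end{IEEEproof}

In particular, for $\mathbf c=u\,\mathbf u_i+v\,\mathbf u_j$ with $i<j$, part (i) gives
\begin{equation}\label{eq:s12}
\begin{aligned}
s_1&=F_\nu+uF_iF_{\nu-i}+vF_jF_{\nu-j}+uvF_iF_{j-i}F_{\nu-j},\\
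s_2&=F_{\nu-1}+uF_{i-1}F_{\nu-i}+vF_{j-1}F_{\nu-j}+uvF_{i-1}F_{j-i}F_{\nu-j}.
\end{aligned}
\end{equation}
For $\mathbf c=u\,\mathbf u_i$, the terms containing $v$ are omitted.

\subsection{Construction of the Optimal Pair}
Extending the construction of~\cite{Yan} to an arbitrary chain, we put
\begin{equation}\label{eq:pair}
\zeta(\mathbf c)=\max\Big\{1,\Big\lceil\frac{\rho-s_2}{s_1}\Big\rceil\Big\},\qquad
\Gamma_1(\mathbf c)=\zeta(\mathbf c)s_1+s_2,\qquad
\Gamma_2(\mathbf c)=\Gamma_1(\mathbf c)+s_1 .
\end{equation}
The candidate set is
\[
\mathcal C_K=\{\mathbf0\}\cup\{\mathbf u_i,\,2\mathbf u_i:1\le i\le K\}\cup\{\mathbf u_i+\mathbf u_j:1\le i<j\le K,\ i=2\text{ or }j=K\}.
\]
It has fewer than $4K$ elements, and \eqref{eq:s12} gives each of them in closed form.

\begin{theorem}[Globally Optimal Layered Moduli]\label{thm:layer}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] \textbf{Global optimum:} For every $\rho>1$, the optimal solutions of~\eqref{eq:PL} are exactly the pairs~\eqref{eq:pair} that minimize $\Gamma_2(\mathbf c)$ over $\mathbf c\in\mathcal C_K$.
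\item[(ii)] \textbf{Number of candidates:} There are at least $\lfloor K/4\rfloor$ remainder chains, each of which is the only optimal chain for some $\rho$.
\item[(iii)] \textbf{Strict gain:} Let $K\ge3$ and $\rho=3F_{K+2}+F_{K+1}+1$. Every feasible pair with a Fibonacci-like chain has $\Gamma_2\ge5F_{K+2}+F_{K+1}$. The optimum is at most $4F_{K+2}+3F_K$, which is smaller by $2F_{K-1}$. The ratio of these two bounds tends to $1.0917\ldots$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~C.

\begin{example}
Table~\ref{tab:layer} compares the two designs. Its first row is the instance of suboptimality noted in~\cite{Yan}. It is the case $K=3$ of Theorem~\ref{thm:layer}(iii).
\end{example}

\begin{table}[t]
\caption{Fibonacci-like and globally optimal pairs $(\Gamma_1,\Gamma_2)$}
\label{tab:layer}\centering
\begin{tabular}{cccccl}
\toprule
$K$&$\rho$&Design of~\cite{Yan}&Optimum&$\mathbf c$&Optimal chain\\
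\midrule
3&19&$(23,28)$&$(19,26)$&$\mathbf u_2$&$(7,5,2,1)$\\
4&30&$(37,45)$&$(30,41)$&$\mathbf u_2$&$(11,8,3,2,1)$\\
4&31&$(37,45)$&$(31,43)$&$\mathbf u_3$&$(12,7,5,2,1)$\\
6&77&$(97,118)$&$(79,108)$&$\mathbf u_2$&$(29,21,8,5,3,2,1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:end}
We have solved the two selection problems of~\cite{Yan} without restrictions on the number of moduli or layers. Optimal pairwise coprime moduli can be computed for every $L$, in polynomially many operations for almost all $b$ in the sense of natural density, and in closed form for $L=5,6$. For two moduli with $K$ layers, a number of candidate chains linear in $K$ is both sufficient and necessary.

We have not proved a polynomial bound for all inputs, and the constants in Theorem~\ref{thm:any}(ii) were not optimized. It would be useful to extend that bound to most $b$ of size polynomial in $L$. Layered designs with more than two moduli are another natural direction.

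\section*{Appendix A\\ Proof of Lemma~\ref{lem:struct} and Theorem~\ref{thm:any}}

\subsection*{Part 1: Proof of Lemma~\ref{lem:struct}}
We may assume that $L$ is large in terms of $A$ and $\varepsilon$, and that $\varepsilon\le10^{-3}$. Choose $n\bmod Q$ uniformly at random. The residues $a_p=n\bmod p$ are then independent and uniform. Let
\[
C_p=\{h\in[0,D):h\equiv a_p\ (\mathrm{mod}\ p)\},
\]
so that $p\in S(h)$ if and only if $h\in C_p$.

Put $y=D^{1-\varepsilon}$. Call a prime \emph{small} if it is at most $y$, and \emph{large} if it lies in $(y,D]$. We use three facts.
\begin{itemize}
\item A large prime $q$ has $|C_q|\le M$.
\item A nonzero difference of two offsets has at most one large prime factor, since $y^2>D$.
\item By Mertens' theorem, $\sum_{q\text{ large}}1/q\le2\varepsilon$.
\end{itemize}

We also use the following theorem of Montgomery and Vaughan~\cite{MV}. Let $Q'$ and $J$ be positive integers, and let $u$ be uniform modulo $Q'$. Let $X$ count the integers in $(u,u+J]$ that are coprime to $Q'$, and put $\mu=J\prod_{p\mid Q'}(1-1/p)$. Then $\mathbb E(X-\mu)^{2j}=O_j(\mu^j+\mu)$ for every integer $j\ge1$. For $\mu\ge1$, Markov's inequality gives
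\begin{equation}\label{eq:MV}
\mathbb P(X<0.95\mu)=O_j(\mu^{-j}).
\end{equation}

\smallskip\noindent\textbf{1) Regularity.}
The number of offsets with empty $S$ has mean $D\prod_{p\le D}(1-1/p)=(2e^{-\gamma}+o(1))L$, where $\gamma$ is Euler's constant. Since $0.95\cdot2e^{-\gamma}>1$, \eqref{eq:MV} shows that $n$ is regular with probability $1-O(D^{-A})$.

\smallskip\noindent\textbf{2) Small primes.}
Put $J=\lceil D^{\varepsilon/2}\rceil$ and $R=\lceil(\ln D)/20\rceil$, and fix a small prime $p$. The first $J$ elements of $C_p$ are $a_p+ip$ with $0\le i<J$. They are less than $Jy<L/2$.

Given $a_p$, each other small prime $p'$ belongs to $S(a_p+ip)$ for one class of $i$ modulo $p'$. These classes are independent and uniform. So \eqref{eq:MV} applies with $\mu\gg J/\ln D$. With probability $1-O(D^{-A-1})$, at least $R$ of the $J$ offsets have $p$ as their only small prime. By a union bound, this holds for all small $p$ with probability $1-O(D^{-A})$.

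From now on, fix residues of the small primes for which it holds. The residues of the large primes remain independent and uniform. Let $E_p$ consist of the first $R$ offsets whose only small prime is $p$. The sets $E_p$ are disjoint, and their union $E$ has $|E|=R\pi(y)$. Two elements of $E_p$ differ by $ip$ with $0<i<J<y$. Hence
\begin{equation}\label{eq:once}
|E_p\cap C_q|\le1\qquad\text{for small }p\text{ and large }q .
\end{equation}

Covering $E_p$ by sets $C_q$ thus requires $R$ distinct large primes. This has probability at most $(2\varepsilon)^R$, which is at most $D^{-A-1}$ if $\varepsilon$ is small enough. So, with probability $1-O(D^{-A})$, we have $\eta_p\in E_p$, and hence $\eta_p<L/2$, for every small $p$. In that event, rules (b) and (a) give:
\begin{equation}\label{eq:one}
\text{a surviving $h$ has at most one small prime, and if it has the small prime $p$, then $h\in E_p$.}
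\end{equation}
We do not condition on this event. It is used only in Step 7.

\smallskip\noindent\textbf{3) An exploration process.}
We adapt the usual exploration of a subcritical random graph (cf.~\cite{Karp}). The \emph{territory} of a small prime $p$ is $E_p$, and that of a large prime $q$ is $C_q$. Each territory has at most $M$ elements. The \emph{list} of a small prime $p$ is $E_p$. The list of a large prime $q$ consists of the offsets in $C_q$ that have no small prime.

Fix a large prime $q_0$, reveal $a_{q_0}$, and declare $q_0$ \emph{discovered}. The process follows three rules, applied in any fixed order consistent with them.
\begin{itemize}
\item Whenever a large prime $q$ is discovered, each undiscovered small $p$ with $E_p\cap C_q\ne\emptyset$ is discovered immediately afterwards.
\item Each discovered prime $p$ scans its list in increasing order and \emph{queries} every offset that has not been queried before. The scan ends at the first $x$ with $S(x)=\{p\}$, or at the end of the list.
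\item A query of $x$ runs through the undiscovered large primes $q$, one at a time, and \emph{tests} whether $x\in C_q$. If the test succeeds, then $a_q$ is known and $q$ is discovered.
\end{itemize}
After a query of $x$, the set $S(x)$ is known. Put $T=M^2$. We interrupt the process as soon as $T$ queries are complete or more than $T$ primes have been discovered.

All that is known about an undiscovered large prime $q$ is that it has failed fewer than $T$ tests. Given the past, each test of $q$ therefore succeeds with probability at most $1/(q-T)\le2/q$.

\smallskip\noindent\textbf{4) Few primes are discovered.}
Give the test $(x,q)$ the weight
\[
w(x,q)=1+\big|\{x'\in E\setminus\{x\}:q\mid x'-x\}\big|\le M .
\]
A successful test discovers at most $w(x,q)$ primes. Here we use that if $x\in E_p$, then $p$ is the scanning prime and is already discovered. For fixed $x$, each $x'\in E\setminus\{x\}$ is counted for at most one $q$. By the prime number theorem,
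\begin{equation}\label{eq:drift}
\sum_{q\text{ large}}\frac2q\,w(x,q)\le4\varepsilon+\frac{2R\pi(y)}y=4\varepsilon+\frac{1+o(1)}{10(1-\varepsilon)}\le\frac18 .
\end{equation}

Let $W$ be the total weight of the successful tests so far. Since $e^u-1\le2u$ on $[0,1]$, the quantity
\[
\exp\Big(\frac WM-\frac2M\sum_{\text{tests }(x,q)\text{ so far}}\frac2q\,w(x,q)\Big)
\]
is a supermartingale with initial value $1$. By~\eqref{eq:drift}, the sum never exceeds $T/8$. Markov's inequality at the end of the process gives
\[
\mathbb P(W\ge T/3)\le\exp\Big(\frac{T}{4M}-\frac{T}{3M}\Big)=e^{-M/12}.
\]

\smallskip\noindent\textbf{5) Few primes close cycles.}
Call a test $(x,q)$ \emph{dangerous} if $q\mid x'-x$ for some $x'\ne x$ in the territory of a prime that is already discovered. This is determined before the test is made. Call a large prime \emph{exceptional} if it is discovered by a dangerous test.

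At the time of any test, the discovered territories contain at most $TM$ offsets, and their union only grows. Each pair $(x,x')$ determines at most one $q$. So there are at most $T\cdot TM=M^5$ dangerous tests. Each succeeds with conditional probability at most $2/y$. Hence
\[
\mathbb P(\text{at least $f$ primes are exceptional})\le\binom{M^5}{f}\Big(\frac2y\Big)^f\le D^{-f/2}\le D^{-A-1}.
\]

We claim that
\begin{equation}\label{eq:meet}
\text{the territory of a non-exceptional prime meets the earlier territories in at most one offset.}
\end{equation}
For a large prime, this follows from the definition. Let $p$ be a small prime discovered through $q$. The set $E_p$ misses all other sets $E_{p'}$. It misses the territories of the large primes discovered before $q$, since otherwise $p$ would have been discovered sooner. It meets $C_q$ once, by~\eqref{eq:once}. This proves~\eqref{eq:meet}.

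\smallskip\noindent\textbf{6) The process is not interrupted.}
By a union bound over $q_0$, with probability $1-O(D^{-A})$ every exploration has $W<T/3$ and fewer than $f$ exceptional primes. Assume this. The number $N$ of discovered primes then satisfies $N\le1+M+T/3<T$.

A queried offset either equals $\eta_p$ for the scanning prime $p$, or has a large prime other than $p$ and so lies in two discovered territories. There are at most $N$ offsets of the first kind. By~\eqref{eq:meet}, there are at most $N+fM$ of the second kind. The number of queries is thus at most
\[
2N+fM\le\tfrac23T+(f+2)M+2<T .
\]
So all scans are completed.

\smallskip\noindent\textbf{7) The components of $G_n$.}
Assume also~\eqref{eq:one}. A component without a large prime has at most one prime. It is a tree with at most $R+1$ vertices.

Now consider the component of a large prime $q_0$ and the exploration from $q_0$. Let $h$ survive, and suppose that some $p\in S(h)$ is discovered. There are two cases.
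\begin{itemize}
\item If $h$ has a small prime $p'$, then $h\in E_{p'}$. Either $p'=p$ or $h\in E_{p'}\cap C_p$, so $p'$ is discovered. Its scan reaches $h$, because $h\le\eta_{p'}$.
\item If $h$ has no small prime, then $h$ is in the list of $p$. The scan of $p$ reaches $h$, because $h\le\eta_p$.
\end{itemize}
In both cases $h$ is queried. All primes of $S(h)$ are then discovered, and $h$ lies in the territory of each.

By connectivity, every prime of the component is discovered, and every edge joins a prime to an offset in its territory. The component thus has at most $T+TM\le2M^3$ vertices. On any cycle, the prime discovered last has two neighbors that lie in earlier territories. By~\eqref{eq:meet}, it is exceptional. Deleting the exceptional primes therefore leaves a forest. \hfill$\blacksquare$

\subsection*{Part 2: Proof of Theorem~\ref{thm:any}}
The algorithm finds the least $n$ with $V(n)\ge\rho$ by doubling $n-b$ and then bisecting. By Proposition~\ref{prop:loc}(i), it examines $O(\log L)$ values of $n$, all in $(b,b+2H]$. For each of them it either finds a feasible tuple with $\Gamma_L\le n$ or shows that none exists. The tuple found for the least successful $n$ is optimal.

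\smallskip\noindent\textbf{1) If $n$ is not regular}, including the case $n\le D$, the algorithm tries all sets of $L$ offsets below $k(n-b+1)$. This suffices by Proposition~\ref{prop:loc}(i) and takes $2^{O(L\log L)}$ operations.

\smallskip\noindent\textbf{2) If $n$ is regular}, the algorithm builds $G_n$ in $O(D^2)$ operations. By Lemma~\ref{lem:exch}, only surviving offsets are needed to compute $V(n)$. Say that two offsets \emph{conflict} if they have a common neighbor.

Try each surviving $h_0$ as the smallest offset, and forbid the offsets that are at most $h_0$ or conflict with it. It remains to choose $k$ allowed offsets without conflicts so as to maximize $\prod(n-h)$. We compute the best product for each cardinality within each component. These tables are then combined by $(\max,\times)$-convolutions, in $O(D^2)$ operations altogether.

Consider a component with $v$ vertices, and let $f'$ be the least number of primes whose deletion leaves a forest. Such a set of primes is found by trying subsets in order of size, of which there are at most $(v+1)^{f'}$. For each prime of this set, choose one adjacent allowed offset or none. There are at most $(v+1)^{f'}$ choices. Discard those in which two distinct chosen offsets conflict. For each remaining choice, take the chosen offsets. Then remove all offsets that are adjacent to the $f'$ primes or conflict with a chosen one.

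What remains is a forest, and we solve it from the leaves to the roots. For each vertex and each cardinality, store the best product in its subtree in two states. An offset is taken or not, and a prime is used by one of its children or by none. A taken offset requires all its child primes to be unused. This takes $O(v^3)$ operations. The whole component therefore costs $O((v+1)^{f'+3})$ operations, and an optimal set is recovered by tracing back.

\smallskip\noindent\textbf{3) Running time.}
We always have $v\le2D$ and $f'\le\pi(D)=O(L)$. This proves (i).

For (ii), apply Lemma~\ref{lem:struct} with $A+4$ in place of $A$. Take $\varepsilon$ so small that also $3\varepsilon(f+3)\le1$. Exclude the classes $b\bmod Q$ for which the conclusion of the lemma fails at some $n\in(b,b+2H]$. Their proportion is $O_A(HD^{-A-4})=O_A(L^{-A})$.

For any other $b\ge D$, every examined $n$ is regular and every component costs $O_A(D)$ operations. Each $h_0$ then costs $O_A(D^2)$, and each $n$ costs $O_A(D^3)$. The total is $O_A(D^3\log L)=O_A(L^4)$. \hfill$\blacksquare$

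\section*{Appendix B\\ Proof of Theorem~\ref{thm:56}}
Write $\mathbf g\preceq\mathbf h$ if, for every $j$, the sum of the $j$ largest entries of $\mathbf g$ is at most the corresponding sum for $\mathbf h$. The Tomi\'c--Weyl inequality~\cite{MOA} states that then $\sum_i\psi(g_i)\le\sum_i\psi(h_i)$ for every increasing convex $\psi$. Taking $\psi(x)=-\ln(n-x)$ gives
\begin{equation}\label{eq:maj}
\mathbf g\preceq\mathbf h,\quad n-h_k\ge2\quad\Longrightarrow\quad n-g_k\ge2,\quad\Pi_n(\mathbf g)\ge\Pi_n(\mathbf h).
\end{equation}

Define the \emph{type} of an offset $h$ as $\gcd(n-h,6)$. The positive offsets for which $n-h$ shares neither $2$ nor $3$ with $n$ are as follows.
\begin{center}
\begin{tabular}{cllll}
\toprule
$n\bmod6$&Type 1&Type 2&Type 3&Type 6\\
\midrule
0&$1,5,7,11,13,\dots$&--&--&--\\
1&$2,6,8,12,14,\dots$&$3,5,9,\dots$&$4,10,\dots$&$1,7,\dots$\\
2&$1,3,7,9,13,\dots$&--&$5,11,\dots$&--\\
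3&$2,4,8,10,14,16,\dots$&$1,5,7,\dots$&--&--\\
4&$3,5,9,11,15,17,\dots$&--&$1,7,\dots$&--\\
5&$4,6,10,12,16,\dots$&$1,3,7,\dots$&$2,8,\dots$&$5,11,\dots$\\
\bottomrule
\end{tabular}
\end{center}
Apart from offsets of type 1, a valid pattern has either at most one offset of each of the types 2 and 3, or a single offset of type 6.

\smallskip\noindent\textbf{1) Coprimality.}
Every pattern in Table~\ref{tab:56} obeys this restriction. A common prime factor $p\ge5$ must divide a difference of two of $0,h_1,\dots,h_k$, and the conditions of each row rule out all such cases. In row B10, for example, the relevant pairs are $(4,14)$, $(0,14)$, $(1,8)$ and $(1,14)$. They require $5\nmid n-4$, $7\nmid n$, $7\nmid n-1$ and $13\nmid n-1$, all of which hold. The other rows have at most three relevant pairs and are checked in the same way.

\smallskip\noindent\textbf{2) Lower bounds on competing patterns.}
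The second column of Table~\ref{tab:cert} lists exclusions forced by the congruences of each case. A single number is an offset that cannot occur. A pair in braces consists of two offsets that cannot both occur.

Decide which member of each pair is absent and whether type 6 is used. Then take the smallest offsets that the types allow. This shows that every valid pattern is entrywise at least the pattern of its row, or at least a vector in the third column. In rows A2, A4, A7, A9, B3, B8, B11 and B12, which are not listed, the types alone show that the pattern of the row is entrywise smallest.

\begin{table}[t]
\caption{Optimality certificates. Congruences for $n$ in the first column are modulo $6$.}
\label{tab:cert}\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Case&Exclusions&Other lower bounds&Replacement\\
\midrule
A1&&$(1,2,6,8)$&\\
A3&$\{1,6\}$&$(1,2,4,10)$&\\
A5&$\{1,8\}$&$(2,4,5,8)^*$&\\
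A6&$5,10,\{1,8\}$&$(1,2,4,14)$&\\
A8&$7$&&\\
\multicolumn{4}{@{}l}{\emph{Skipped integers, $L=5$}}\\
$n\equiv0$&&$(1,5,7,11)$&$n-1$, A2--A3: $(3,4,5,7)$\\
$n\equiv2$, $5\mid n$&$5$&$(1,3,7,9)$&$n-1$, A1: $(3,4,5,7)$\\
$n\equiv4$, $5\mid n$&$5$&$(1,3,9,11)$&$n-1$, A4--A5: $(2,3,5,11)$\\
\midrule
B1&&$(1,2,6,8,12)$&\\
B2&$\{3,8\}$&$(1,2,6,8,12)$, $(2,3,4,6,12)$&\\
B4&$10$&&\\
B5&$10,\{1,12\}$&$(1,2,4,6,16)$&\\
B6&$\{1,6\}$&$(1,2,4,10,12)$&\\
B7&$\{1,6\},\{3,10\}$&$(1,2,4,10,12)$, $(2,4,6,7,10)^*$&\\
B9&$\{1,8\}$&$(1,2,4,10,14)$&\\
B10&$5,10$&&\\
B13&$\{1,11\}$&$(3,5,7,9,11)^*$&\\
B14&$\{1,11\}$&$(1,3,5,9,15)^*$&\\
\multicolumn{4}{@{}l}{\emph{Skipped integers, $L=6$}}\\
$n\equiv0$&&$(1,5,7,11,13)$&$n-1$, B3--B7: $(3,4,5,7,13)$\\
$n\equiv2$&$\{5,7\}$&$(1,3,7,9,11)$, $(1,3,5,9,13)$&$n-1$, B1--B2: $(3,5,6,7,9)$\\
$n\equiv3$, $7\nmid n-1$&$5,10,\{1,14\}$&$(1,2,4,8,16)$, $(2,4,7,8,14)$&$n-1$, B11: $(2,4,6,8,10)$\\
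$n\equiv3$, $7\mid n-1$&$5,10,\{1,8\}$&$(1,2,4,14,16)$, $(2,4,7,8,14)$&$n-2$, B2: $(4,6,7,8,10)$\\
$n\equiv4$, $5\mid n$&$5,15$&$(1,3,9,11,17)$&$n-1$, B8--B9: $(3,5,6,9,11)$\\
$n\equiv4$, $5\nmid n(n-1)$&$\{1,11\},\{1,15\}$&$(1,3,5,9,17)$, $(3,5,7,9,11)$&$n-1$, B8--B9: $(3,5,6,9,11)$\\
$n\equiv4$, $5\mid n-1$&$\{1,11\},\{1,15\}$&$(1,3,5,9,17)$, $(3,5,7,9,11)$&$n-2$, B11: $(3,5,7,9,11)$\\
\bottomrule
\end{tabular}
\end{table}

\smallskip\noindent\textbf{3) Integers that match a row.}
The pattern of the row is $\preceq$ every unstarred vector listed for it. The four starred cases are handled directly.
\begin{itemize}
\item In A5 we have $n\equiv15\pmod{42}$, so $(n-1)(n-10)-(n-5)(n-8)=2n-30\ge0$.
\item In B7 we have $n\equiv101\pmod{210}$, so $(n-3)(n-12)-(n-7)(n-10)=2n-34>0$.
\item In B13 we have $n\ge46$, so $(n-1)(n-15)-(n-7)(n-11)=2n-62>0$.
\item In B14 no valid pattern has an entry of $15$ or more, so the starred bound does not arise.
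\end{itemize}
In these four rows $n-h_k\ge2$ always holds. Together with~\eqref{eq:maj}, this shows that if any pattern is valid at $n$, then the pattern of the row is valid and has the largest product.

\smallskip\noindent\textbf{4) Skipped integers.}
For a skipped $n$, the last column of Table~\ref{tab:cert} names $n-1$ or $n-2$ and the rows that can apply to it. The resulting tuple is pairwise coprime by Step 1. The offsets of its $k$ smaller members, measured from $n$, are entrywise at most the displayed vector. That vector is $\preceq$ every lower bound on the same line. By~\eqref{eq:maj}, any feasible tuple with $\Gamma_L=n$ can be replaced by a feasible tuple with smaller $\Gamma_L$. Hence $\Gamma_L^\star$ is never skipped.

\smallskip
By Steps 3 and 4, the integer $\Gamma_L^\star$ passes the test in the theorem. By Step 1, no smaller integer does. Finally, one of $b+6,\dots,b+9$ is $\pm1$ modulo $6$, and one of $b+8,\dots,b+13$ is $1$ modulo $6$. For these integers, rows A1--A3 and B1--B2, respectively, give tuples whose members are all at least $b$. Such tuples are feasible, which proves the bounds on $n$. \hfill$\blacksquare$

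\section*{Appendix C\\ Proof of Theorem~\ref{thm:layer}}

\subsection*{Part (i): Global Optimum}
A pair has the chain of $\mathbf c$ exactly when $\Gamma_1=\zeta s_1+s_2$ and $\Gamma_2=a\Gamma_1+s_1$ with integers $\zeta,a\ge1$. So \eqref{eq:pair} is the unique best feasible pair with this chain. It remains to show that an optimal $\mathbf c$ lies in $\mathcal C_K$.

We first compare $\mathbf c$ with $\mathbf 0$, as~\cite{Yan} does within the Fibonacci-like family. If $\rho>F_{\nu+1}$, then $\rho+s_1\le\Gamma_2(\mathbf c)\le\Gamma_2(\mathbf0)<\rho+2F_\nu$. If $\rho\le F_{\nu+1}$, then $2s_1<\Gamma_2(\mathbf c)\le\Gamma_2(\mathbf0)=2F_\nu+F_{\nu-1}$. In both cases
\begin{equation}\label{eq:two}
s_1<2F_\nu .
\end{equation}
Lemma~\ref{lem:fib}(iii) now gives $|\mathbf c|\le2$.

Suppose that $\mathbf c=\mathbf u_i+\mathbf u_j$ with $i<j$, $i\ne2$ and $j\ne K$. Put
\[
\alpha=t_i,\qquad\beta=t_{j-i},\qquad\delta=t_{\nu-j},\qquad P=F_iF_{j-i}F_{\nu-j}.
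\]
Then $0\le\alpha,\delta\le\frac23$ and $0\le\beta\le1$. The addition formulas $F_{a+a'}=F_aF_{a'}(1+t_a+t_{a'})$ and $F_{a+a'-1}=F_aF_{a'}(1+t_at_{a'})$, together with~\eqref{eq:s12}, give
\begin{align*}
F_\nu&=F_jF_{\nu-j}(1+\delta)+F_{j-1}F_{\nu-j}=P\big[(1+\alpha+\beta)(1+\delta)+1+\alpha\beta\big],\\
s_1-F_\nu&=P\big[(1+\beta+\delta)+(1+\alpha+\beta)+1\big].
\end{align*}
Subtracting, we obtain
\[
\frac{s_1-2F_\nu}P=1-\alpha\delta-\beta(\alpha+\delta-1)\ge1-\frac49-\frac13>0 .
\]
This contradicts~\eqref{eq:two}. Hence $\mathbf c\in\mathcal C_K$.

\subsection*{Part (ii): Number of Candidates}
There are $\lfloor K/4\rfloor$ odd integers $j$ with $3\le j\le\nu/2$. Fix one of them, and put $i=\nu-j$, $\mathbf c=\mathbf u_i$ and
\[
\rho=2s_1+s_2=F_{\nu+2}+F_{i+2}F_j .
\]
By Lemma~\ref{lem:fib}(ii), $s_1\le\frac32F_\nu$ and $s_2\le\frac32F_{\nu-1}$. Therefore
\begin{equation}\label{eq:five}
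\Gamma_2(\mathbf c)=\rho+s_1=3s_1+s_2<5F_\nu+F_{\nu-1}.
\end{equation}
Suppose that $\Gamma_2(\mathbf c')\le\Gamma_2(\mathbf c)$, and write $s_1'=s_1(\mathbf c')$. Then $s_1'\le s_1\le\frac32F_\nu$, so $|\mathbf c'|\le1$ by Lemma~\ref{lem:fib}(iii). We show that $\mathbf c'=\mathbf c$.

Lemma~\ref{lem:fib}(iv) gives $F_{i+2}F_j>F_2F_\nu$, so $\rho>3F_\nu+F_{\nu-1}$. Hence $\zeta(\mathbf0)\ge4$, and \eqref{eq:five} rules out $\mathbf c'=\mathbf0$.

Thus $\mathbf c'=\mathbf u_{i'}$ for some $i'$. Put $j'=\nu-i'$. If $\zeta(\mathbf c')=1$, then $\Gamma_1(\mathbf c')<2s_1'<\rho$, which is impossible. If $\zeta(\mathbf c')\ge3$, then $\Gamma_2(\mathbf c')\ge\frac{16}3F_\nu+F_{\nu-1}$, which contradicts~\eqref{eq:five}. So $\zeta(\mathbf c')=2$. The inequalities $\Gamma_1(\mathbf c')\ge\rho$ and $s_1'\le s_1$ now read
\[
F_{i'+2}F_{j'}\ge F_{i+2}F_j,\qquad F_{i'}F_{j'}\le F_iF_j .
\]
By Lemma~\ref{lem:fib}(iv), the first shows that $\min(i'+2,j')$ is odd and at most $j$. If this minimum is $i'+2$, then $i'$ is odd and less than $j$, which violates the second inequality. So $j'$ is odd and at most $j$, and the second inequality forces $j'=j$. Hence $\mathbf c'=\mathbf c$.

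\subsection*{Part (iii): Strict Gain}
Here $\nu\ge5$ and $\rho=3F_\nu+F_{\nu-1}+1$. For $\mathbf c=\mathbf u_2$, \eqref{eq:s12} gives $s_1=F_\nu+F_{\nu-2}$ and $s_2=F_\nu$. Since $2F_{\nu-2}-F_{\nu-1}=F_{\nu-4}\ge1$, we have $2s_1+s_2\ge\rho$. Hence $\Gamma_2(\mathbf u_2)\le3s_1+s_2=4F_\nu+3F_{\nu-2}$.

For $\mathbf c=(d-1)\mathbf u_K$ we have $s_1=F_\nu+(d-1)F_{\nu-2}$ and $s_2=F_{\nu-1}+(d-1)F_{\nu-3}$. We use Lemma~\ref{lem:fib}(iii) to bound $s_1$.
\begin{itemize}
\item If $d=1$, then $3s_1+s_2=\rho-1$, so $\zeta=4$.
\item If $d=2$, then $2s_1+s_2=\rho-1$, so $\zeta\ge3$. Also $s_1\ge\frac43F_\nu$.
\item If $d=3$, then $s_1+s_2=F_\nu+3F_{\nu-1}<\rho$, so $\zeta\ge2$. Also $s_1\ge\frac53F_\nu$.
\item If $d\ge4$, then $s_1\ge2F_\nu$, so $\Gamma_2(\mathbf c)\ge\rho+2F_\nu$.
\end{itemize}
In each case $\Gamma_2(\mathbf c)=(\zeta+1)s_1+s_2\ge5F_\nu+F_{\nu-1}$. The two bounds differ by $2F_{\nu-3}$. Their ratio tends to $(5\varphi^2+\varphi)/(4\varphi^2+3)=1.0917\ldots$, where $\varphi=(1+\sqrt5)/2$. \hfill$\blacksquare$

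\end{document}
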